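# Sharp boundaries for average linkage clustering with many or rare components in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average linkage clustering of a high-dimensional mixture whose number of components may grow polynomially with the sample size $N$. The means are in arbitrary position. The noise is light-tailed, need not be Gaussian, and has a common covariance matrix of at least polylogarithmic effective dimension. The components have comparable sizes, at least a power of $N$. We show that almost all points are clustered correctly if the squared separations diverge on the noise scale and an explicit spacing index exceeds one. When the components have equal sizes and the same distances to the others, and the scaled separations do not tend to zero, these conditions are also necessary unless the index approaches one. We also show that, at bounded scaled separation, a rare component next to a dominant one is split into an unbounded number of branches. These are concentric shells with explicit radii.

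*AMS subject classification:* 62H30

*Keywords:* Hierarchical clustering; Average linkage; Sharp threshold; Universality

## 1. Introduction

Chemical libraries and single-cell expression studies contain thousands of variables and many groups, each holding a small share of the observations. Such data are routinely explored with average linkage clustering. The analyst then needs to know when the branches of the dendrogram are the groups, and what they are otherwise.

Borysov, Hannig and Marron [1] began the search for signal vs noise boundaries of hierarchical clustering in growing dimension $d$. They treated two spherical Gaussian components whose squared separation is of order $d$. They proposed finer asymptotics, general covariance matrices and non-Gaussian components as open problems. Their argument for average linkage orders all pairwise distances at once. This stops working once within-group and between-group distances overlap, and one then has to follow the greedy algorithm itself.

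In this paper we do so, for components with a common covariance matrix $\Sigma$, under conditions (C1)–(C4) of Section 4. The unit of squared separation is $(\operatorname{tr}\Sigma^2)^{1/2}$. Our first result is a criterion for recovery with arbitrary means and a growing number $K$ of components. For $K$ equal components at mutual distance $\Delta$, it says that almost exact recovery requires, and is ensured by,

$$\frac{\Delta^2}{\sqrt{\operatorname{tr}\Sigma^2}}\to\infty\qquad\text{and}\qquad \frac{\Delta^2}{\sqrt{\operatorname{tr}\Sigma^2}}>\sqrt{8\log N}-\sqrt{8\log (N/K)}. \tag{1}$$

The second inequality is sharp up to a factor arbitrarily close to one, and its constant does not depend on the noise distribution. Our second result shows that average linkage can create large, nearly pure branches that correspond to no separate population.

Section 2 defines the algorithm and the error. Section 3 explains (1) informally. Section 4 gives the asymptotic setting and reviews earlier work. The theorems are in Section 5, numerical values are in Section 6, and proofs are in the Appendix.

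## 2. Clustering

Given dissimilarities $D_{ij}$, let $D(A,B)$ be their mean over $i\in A$ and $j\in B$. Average linkage [14] starts from singletons and repeatedly merges the two clusters that minimize $D(A,B)$. Ties are broken by a fixed order on pairs of sets. The minimum is the *height* of the merge, and heights never decrease.

A *node* is a cluster that appears at some step. Its height is that of the merge which creates it, or $-\infty$ for a singleton. A *stage of height $t$* is a partition reached by the algorithm such that earlier merges have height at most $t$ and later ones at least $t$. The *cut* at $t$ is the last such stage. Three properties follow from the definition.

- **(P1)** At a stage of height $t$, two disjoint unions of clusters are at distance at least $t$.
- **(P2)** The mean of $D_{ij}$ over the pairs $i\ne j$ in a node is at most its height.
- **(P3)** If $A$ is a cluster of the cut at $t$, the other clusters form the cut at $t$ of the data with $A$ deleted.

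Let $G_1,\dots,G_K$ be the true components. Define

$$\mathrm{err}=\min\frac1N\sum_{z=1}^K|G_z\setminus C_z|,$$

where the minimum is over disjoint nodes $C_1,\dots,C_K$, and empty sets are allowed. We call average linkage *consistent* if $\mathrm{err}\to0$ in probability. Inconsistency therefore means that no pruning of the dendrogram works.

## 3. Motivating example

This section is heuristic. Take $K$ standard Gaussian components of size $n=N/K$, at mutual squared distance $\theta\sqrt d$. After centering and division by $\sqrt d$, the squared distance between observations $i$ and $j$ is close to

$$a_i+a_j+\theta\,\mathbf 1\{i,j\text{ in different components}\}-R_{ij}.$$

Here $a_i$ measures how far observation $i$ lies from its own mean, and $R_{ij}$ is roughly $N(0,4)$.

Points with small $a_i$ are merged first, so a point mostly competes with others of nearly the same $a_i$. Among $p$ candidates, the largest $R_{ij}$ is about $\sqrt{8\log p}$. A point has about $n$ candidates in its own component. It has about $N$ elsewhere, each with the handicap $\theta$. Comparing the two best candidates gives the second inequality in (1).

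Later, each component grows a single large cluster, which collects points in increasing order of $a_i$. Two such clusters merge at a height of order $\theta$. Unless $\theta\to\infty$, a positive fraction of the points has not been collected by then. This gives the first condition in (1).

## 4. Asymptotics

We observe $X_i=\mu_{z_i}+\xi_i\in\mathbb R^d$ with $\xi_i=\Sigma^{1/2}\eta_i$, for $i=1,\dots,N$. The labels $z_i\in\{1,\dots,K\}$, $K\ge2$, are deterministic. Put $G_z=\{i:z_i=z\}$, $n_z=|G_z|$, $n=\min_z n_z$, and

$$s=\sqrt{\operatorname{tr}\Sigma^2},\qquad r=\frac{s^2}{\|\Sigma\|^2},\qquad \theta_{zz'}=\frac{\|\mu_z-\mu_{z'}\|^2}{s},\qquad a_i=\frac{\|\xi_i\|^2-\operatorname{tr}\Sigma}{s}.$$

Here $\|\Sigma\|$ is the operator norm. Let $\theta_{\min}=\min_{z\ne z'}\theta_{zz'}$. All parameters may depend on $N\to\infty$. We assume the following.

**(C1)** The coordinates of the $\eta_i$ are i.i.d. from a fixed law with mean 0 and variance 1. There is $c>0$ such that every convex 1-Lipschitz function $f$ of finitely many coordinates satisfies $P(|f-Ef|\ge x)\le2e^{-cx^2}$.

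**(C2)** $r\ge(\log Nd)^\beta$, where $\beta$ is a sufficiently large absolute constant.

**(C3)** $a_1$ converges in law to $F=N(0,v)$ for some $v>0$.

**(C4)** For some $c_0>0$, we have $n\ge N^{c_0}$, $\max_z n_z\le n\log N$ and $\theta_{\min}\ge c_0$.

Condition (C1) holds for the Gaussian law and for every bounded standardized law [15]. Under (C2), condition (C3) holds for Gaussian noise with $v=2$. It also holds for diagonal $\Sigma$ whenever the squared coordinates of $\eta_i$ are not constant. For spherical noise $r=d$, so (C2) allows $N$ to be much smaller or much larger than $d$.

The algorithm uses Euclidean distance. An increasing affine map does not change the tree, so we report heights on the scale

$$D_{ij}=\frac{\sqrt{8\operatorname{tr}\Sigma}}{s}\Big(\|X_i-X_j\|-\sqrt{2\operatorname{tr}\Sigma}\Big).$$

Work in the line of [1] builds on the geometric representation of [9]. Egashira, Yata and Aoshima [3] relaxed the distributional assumptions and considered several classes. Sarkar and Ghosh [13] and Gray et al. [6] obtained guarantees for modified dissimilarities. Ghoshdastidar et al. [5] studied planted similarity matrices, and Großwendt et al. [8] studied Ward's linkage on well separated data.

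The closest guarantee for many components is due to Even, Giraud and Verzelen [4]. For standard Gaussian noise, they show that all within-component distances are below all between-component distances if $\Delta^2\ge C(\sqrt{d\log N}+\log N)$. This gives exact recovery by single or average linkage. They also give evidence that, for $d\ge N$ and $K\ge\sqrt N$, no polynomial-time method improves on this by more than logarithmic factors. For small $K$, other methods need much less separation. Our aim is the precise boundary of average linkage for almost exact recovery.

## 5. Asymptotic boundaries in clustering behavior

Let $\theta_{z,(j)}$ be the $j$th smallest of the numbers $\theta_{zz'}$, $z'\ne z$. Define the *spacing index*

$$\Gamma=\min_z\ \min_{1\le j<K}\ \frac{\theta_{z,(j)}}{\sqrt{8\log((j+1)n)}-\sqrt{8\log n}}.$$

For a subfamily $\mathcal S$ of components, $\Gamma(\mathcal S)$ and $\theta_{\min}(\mathcal S)$ are computed within $\mathcal S$, with the same $n$. They are infinite if $\mathcal S$ has one member.

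**Theorem 1** (*Any number of components*). *Suppose (C1)–(C4) hold.*

(a) *If $\liminf\Gamma>1$ and $\theta_{\min}\to\infty$, then average linkage is consistent. More precisely, let $t\to\infty$ with $t=o(\theta_{\min})$ and $t\le\sqrt{\log n}$. Then the $K$ largest clusters of the cut at $t$, suitably numbered, misclassify $o_P(N)$ points.*

(b) *If average linkage is consistent, then there are subfamilies $\mathcal S$ containing $N-o(N)$ points with $\liminf\Gamma(\mathcal S)\ge1$.*

(c) *If average linkage is consistent and $\liminf\Gamma>1$, then there are subfamilies $\mathcal S$ containing $N-o(N)$ points with $\theta_{\min}(\mathcal S)\to\infty$.*

Subfamilies appear in (b) and (c) because the error ignores components of total size $o(N)$. Call a mixture *homogeneous* if all $n_z$ are equal and $\theta_{z,(j)}$ does not depend on $z$. Examples are the vertices of a regular simplex or a cube, and the leaves of a balanced hierarchy.

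**Corollary 1.** *Suppose (C1)–(C4) hold, the mixture is homogeneous, and $\Gamma\to\gamma\in[0,\infty]$ with $\gamma\ne1$. Then average linkage is consistent if and only if $\gamma>1$ and $\theta_{\min}\to\infty$.*

For the simplex this is (1). The index matters only when a component has very many close neighbors. If $\log K=O(\sqrt{\log N})$, then $\theta_{\min}\to\infty$ already forces $\Gamma\to\infty$. By a volume bound, the same is true for any $K$ if the means lie in a subspace of fixed dimension. In both cases recovery needs no factor $\sqrt{\log N}$ in the separation.

We next describe a rare component at bounded separation $\theta$. For $-\infty\le x<u$, let $M(x,u)$ be the mean of $F$ conditioned on $(x,u]$. For $t>2x$, let $U_x(t)$ be the solution $u$ of $u+M(x,u)=t$. Write $U=U_{-\infty}$ and

$$\psi(t)=\theta+t-U(t).$$

Starting from $u_0=T_0=-\infty$, define $u_j>u_{j-1}$ and $T_j$ by

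$$T_j=u_j+M(u_{j-1},u_j),\qquad u_j=\psi(T_j). \tag{2}$$

We show in Appendix A.5 that (2) has a unique solution for every $j\ge1$. Write $G_z(x,u]=\{i\in G_z:x<a_i\le u\}$. This is the part of $G_z$ in a spherical shell around $\mu_z$.

**Theorem 2** (*A rare component*). *Suppose (C1)–(C3) hold, $K=2$ and $\theta_{12}\to\theta\in(0,\infty)$. Suppose $m=n_2$ satisfies $N/\log N\le m=o(N)$. Then for every fixed $J$, with probability tending to one, the dendrogram has disjoint nodes $S_1,\dots,S_J$ such that*

$$|S_j\,\triangle\, G_2(u_{j-1},u_j]|=o(m).$$

*The node $S_j$ is merged at height $T_j+o(1)$ with a cluster of $(F(U(T_j))+o(1))N$ points.*

Thus $S_j$ holds the positive fraction $F(u_j)-F(u_{j-1})$ of the rare component, and it joins the dominant component separately from the other shells. This happens even for two spherical Gaussians with equal variances. In [1], separate subclusters of one component, called behavior (AB) there, occur with probability tending to one only for Ward's linkage. Theorem 2 gives a macroscopic counterpart for average linkage.

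Both proofs rest on two opposing estimates for small clusters. A cluster cannot wait long to merge, because it has many potential partners. Few clusters can merge unusually early, because few trees have such favorable noise. The estimates nearly match, which leaves no room for merging different components or different radii. Pairing a greedy bound with a first moment bound is a classical idea for random graphs [7]. The special role of points near the mean is known as hubness [11].

## 6. Numerical illustration

The following values come from the limit formulas, not from simulation. Take Gaussian noise with $\Sigma=\sigma^2I_d$.

For $K=N^\alpha$ equidistant components with $0<\alpha<1$, the boundary is

$$\Delta^2=(1-\sqrt{1-\alpha})\,\sigma^2\sqrt{8d\log N}.$$

For $K=\sqrt N$ this is about $0.83\,\sigma^2\sqrt{d\log N}$.

For a rare component with $\Delta^2=\sigma^2\sqrt d$, we have $\theta=1$ and $v=2$. The first three shells hold about 39%, 23% and 5% of that component. The fractions of all shells sum to about 69%.

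## 7. Conclusions

Under (C1)–(C4), recovery by average linkage is governed by the smallest separation and by the spacing index. The criterion involves the noise only through $\operatorname{tr}\Sigma^2$. At bounded separation, several large branches need not indicate several populations.

We have not treated the critical case $\Gamma\to1$, unequal covariance matrices, or sample sizes exponential in $d$. The whole dendrogram of a general mixture at bounded separation also remains to be described.

## Appendix A. Proofs

### A.1. Preliminaries

Put

$$L=\sqrt{2\log n},\qquad L'=L-200\frac{\log L}{L},\qquad Q=\lceil L^{14}\rceil .$$

By (C4), $\log N=O(L^2)$. The positive constants $c,C$ may change from line to line. The symbol $\varepsilon$ denotes a quantity of order $r^{-p}(\log Nd)^q$ with absolute exponents $p>0$ and $q$. Finitely many such quantities occur, and we choose $\beta$ so that each is $O(L^{-200})$.

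Let $\zeta_i=\Sigma\eta_i/s$, and for $i\ne j$ let $R_{ij}=2\langle\xi_i,\xi_j\rangle/s=2\langle\zeta_i,\eta_j\rangle$. By (C1) the coordinates are sub-Gaussian. The Hanson–Wright inequality [12] states that a vector $\eta$ of such coordinates satisfies

$$P(|\eta^TH\eta-\operatorname{tr}H|>x)\le2\exp\{-c\min(x^2/\|H\|_F^2,\ x/\|H\|)\}.$$

Combine this with sub-Gaussian tails for linear forms and a union bound. With probability tending to one, for all indices,

$$|a_i|,|R_{ij}|\le CL,\qquad|\langle\zeta_i,\zeta_j\rangle-\mathbf 1_{i=j}|\le\varepsilon,\qquad|\zeta_i^{(\ell)}|\le\omega_\ell, \tag{A.1}$$

and $|\langle\mu_z-\mu_{z'},\xi_i\rangle|\le\varepsilon s\sqrt{\theta_{zz'}}$. Here $\omega_\ell=C\sqrt{(\Sigma^2)_{\ell\ell}\log Nd}/s$, so that $\sum_\ell\omega_\ell^3\le\varepsilon$.

All moments of $a_1$ are bounded and $n\ge N^{c_0}$. So we may also require, uniformly over components, that the mean of $a_i^2$ is at most $C$ and that the empirical distribution function of the $a_i$ tends to $F$. Call the resulting event $\Omega$.

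Let $y=(\|X_i-X_j\|^2-2\operatorname{tr}\Sigma)/s$ and $\kappa=2\operatorname{tr}\Sigma/s\ge2\sqrt r$. Then $D_{ij}=2y/(1+\sqrt{1+y/\kappa})$. On $\Omega$ this gives

$$D_{ij}=a_i+a_j+\theta_{z_iz_j}-R_{ij}+O(\varepsilon) \tag{A.2}$$

whenever $\theta_{z_iz_j}\le L^{10}$. For the other pairs, redefine $D_{ij}$ as $a_i+a_j+\theta_{z_iz_j}-R_{ij}$.

This does not change the dendrogram up to height $L^2$, by a harmonic sum argument similar to one in [10]. Both matrices satisfy $D_{ij}\ge\frac12\sqrt{\theta_{z_iz_j}}-CL$. If $D(A,B)\le L^2$ for either matrix, the averages of $\mu_{z_i}/\sqrt s$ over $A$ and over $B$ are therefore within $3L^2$. Merging moves the average of $A$ by at most $3L^2|B|/(|A|+|B|)$, and these fractions sum to at most $\log N$ along a branch. By induction on the steps, two clusters within distance $L^2$ contain no pair with $\theta_{z_iz_j}>L^{10}$, so the two matrices agree on them.

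From now on we use the modified matrix, so (A.2) holds for all pairs. Every node of height at most $L^2$ is nested with, or disjoint from, every node of the original dendrogram.

For sets $A,B$, let $a_A$, $R(A,B)$ and $\theta(A,B)$ denote averages. Let $\theta(B,z)$ be the mean of $\theta_{z_iz}$ over $i\in B$, and put

$$h_z(B)=a_B+\theta(B,z),\qquad g(A,B)=\tfrac12\sqrt{|A||B|}\,R(A,B).$$

For disjoint sets,

$$D(A,B)=a_A+a_B+\theta(A,B)-R(A,B)+O(\varepsilon). \tag{A.3}$$

Minkowski's inequality gives $\sqrt{\theta(A,B)}\le\sqrt{\theta(A,z)}+\sqrt{\theta(B,z)}$.

Let $a_i^*$ be the maximum of $|a_A|$ over the nodes $A\ni i$. For a uniformly random $i$, the averages along the path from the root to $i$ form a martingale. Doob's inequality gives $\sum_i(a_i^*)^2\le CN$.

### A.2. Upper and lower concentration inequalities

**Lemma 1.** *With probability tending to one, the following hold.*

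(a) *For all disjoint $A,B$, we have $|R(A,B)|\le CL\min(|A|,|B|)^{-1/2}+\varepsilon$.*

(b) *For every $k$ and every family of disjoint nodes $A$ whose siblings $A'$ satisfy $|A'|\ge k$ and $|A'|>|A|$, we have $\sum_A|A|R(A,A')\le N(CLk^{-1/2}+\varepsilon)$.*

**Proof.** By (A.1), the average $\bar\zeta_A$ has squared norm at most $1/|A|+\varepsilon$.

For (a), let $|A|\le|B|$ and condition on data in $A$ that satisfy (A.1). Then $R(A,B)$ is sub-Gaussian with variance proxy $C(1/|A|+\varepsilon)/|B|$. There are at most $N^{2|B|}$ pairs of given sizes, so a union bound applies.

For (b), fix a binary tree on the sample and a family. Order the leaves so that larger children precede smaller ones. The sum equals $2\sum_A\sum_{j\in A}\langle\bar\zeta_{A'},\eta_j\rangle$, which is a martingale in this order. Replace a coefficient by zero if the earlier data violate (A.1). The martingale is unchanged on $\Omega$, and is now sub-Gaussian with variance proxy $CN(1/k+\varepsilon)$. A union bound over at most $(8N)^N$ trees and families, and over $k$, completes the proof. □

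The mean of $R_{ij}$ within a set is the average of $R(B',B'')$ over its balanced bipartitions. Hence (P2) and Lemma 1(a) show that a node $B$ of height at most $t$ satisfies

$$2a_B+\theta(B,B)\le t+CL|B|^{-1/2}+\varepsilon. \tag{A.4}$$

For singletons we use (A.4) only with $t\ge0$, where it follows from (A.1).

**Lemma 2** (*Upper tail*). *Fix a binary tree on fewer than $2Q$ observations. For each merge $e$, let $g_e$ be the value of $g$ on its two children, and fix $0\le\lambda_e\le Q^2$. Then*

$$P\Big(\Omega\cap\Big\{\sum_e\lambda_eg_e\ge y\Big\}\Big)\le2\exp\Big(\tfrac12\sum_e\lambda_e^2-y\Big).$$

**Proof.** Write the sum as $\sum_j\langle w_j,\eta_j\rangle$ with $w_j=\sum_{i<j}\lambda_{ij}\zeta_i$. Here $\lambda_{ij}=\lambda_e/\sqrt{|A||B|}$ if $i$ and $j$ first meet in the merge $e$ of $A$ and $B$. Thus $\sum_{i<j}\lambda_{ij}^2=\sum_e\lambda_e^2$.

Set $w_j=0$ if the earlier data violate (A.1). Otherwise the coordinates of $w_j$ are at most $\varepsilon$, and the conditional cumulant generating function of the $j$th term is at most

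$$\tfrac12\|w_j\|^2+C\sum_\ell|w_j^{(\ell)}|^3\le\tfrac12\sum_{i<j}\lambda_{ij}^2+\varepsilon.$$

Take conditional expectations successively and apply Markov's inequality. □

**Lemma 3** (*Lower tail*). *Fix a set $A$ with $|A|=k<2Q$. Let $\mathcal F$ be a family of disjoint $k$-subsets of $A^c$ determined by the data outside $A$. The probability that $\Omega$ holds, $|\mathcal F|\ge L^{24}$ and*

$$\max_{B\in\mathcal F}g(A,B)\le u:=\sqrt{2\log(|\mathcal F|/L^{24})}$$

*is at most $\exp(-QL^3)$.*

**Proof.** Condition on outside data that satisfy (A.1). Then $g(A,B)=\langle w_B,\eta_A\rangle$, where $\eta_A\in\mathbb R^{kd}$ and $w_B$ consists of $k$ copies of $\bar\zeta_B$. We have

$$\langle w_B,w_{B'}\rangle=\mathbf 1_{B=B'}+O(\varepsilon),\qquad\sum_\ell\max_B|w_B^{(\ell)}|^3\le\varepsilon.$$

Split $\mathcal F$ into $q=\lceil QL^6\rceil$ groups, each of size at least $L^3e^{u^2/2}$. We claim that the maximum of $g(A,B)$ over a group has mean at least $u+1/L$.

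For independent standard Gaussians, the maximum is below $u+2/L$ with probability at most $e^{-cL^2}$, because $u\le CL$. Its mean is therefore at least $u+2/L-o(1/L)$. If $\eta_A$ is Gaussian, the Sudakov–Fernique inequality gives the same bound up to a factor $1-\varepsilon$.

For general $\eta_A$ we use Lindeberg replacement with a soft maximum, as in [2]. The function $L^{-4}\log\sum_B\exp(L^4\langle w_B,\cdot\rangle)$ is within $O(L^{-2})$ of the maximum. Its third derivative in coordinate $\ell$ is at most $CL^8\max_B|w_B^{(\ell)}|^3$ in absolute value. Replacing the coordinates by Gaussians one at a time thus changes its mean by $O(\varepsilon)$. This proves the claim.

Let $f$ be the average of the $q$ group maxima. It is convex. Each subgradient is a convex combination of averages of $q$ distinct vectors $w_B$, so its squared Lipschitz constant is at most $1/q+\varepsilon$. By (C1), $P(f\le u)\le2\exp(-cq/L^2)$. The overall maximum is at least $f$. □

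By a union bound, with probability tending to one the maximum exceeds $u$ simultaneously for all $A$ and for $N^C$ prescribed families per set, whenever $|\mathcal F|\ge L^{24}$. We use this for families of clusters in a cut of the data without $A$, together with (P3).

### A.3. Small clusters

A node is *pure* if it lies in one component. Put $x_A(t)=|A|(a_A-t/2)$, which is additive over disjoint sets. A node $A$ is *on time* if $x_A(t)\ge L'$ at the height $t$ where it is merged with its sibling.

Suppose $A\subset G_z$ and $B\subset G_{z'}$ are on time, have sizes $k,l<2Q$, and are merged at height $t$. Write $x_A(t)=L'+y_A$ and $x_B(t)=L'+y_B$, so that $y_A,y_B\ge0$. By (A.3),

$$g(A,B)=L'\frac{k+l}{2\sqrt{kl}}+\frac{\sqrt{kl}}2\Big(\frac{y_A}k+\frac{y_B}l+\theta_{zz'}\Big)+O(\varepsilon). \tag{A.5}$$

In particular $g(A,B)\ge L'-\varepsilon$. The *excess* of a node is the sum of $g_e-L'$ over all merges $e$ that build it.

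Consider a node $P$ with $|P|<2Q$ whose proper subnodes are all pure and on time. Call it *defective* in the following cases, where $C_2$ is a large constant.

- Type I: $P$ is pure and not on time.
- Type II: $P$ is pure and its excess exceeds $C_2|P|(\log L)/L$.
- Type III: $P$ is not pure.

**Lemma 4.** *With probability tending to one, there are at most $NL^{-140}$ nodes of each of Types I and II. If $\liminf\Gamma>1$, the same holds for Type III.*

**Proof.** *Type I.* Such a node is a singleton, or has $x_P\ge2L'$ when it is created. So it is present throughout the interval of heights on which $L'\le x_P(t)\le L'+1/L$. This interval lies in $[-CL,CL]$ and contains a point of the grid of spacing $1/(QL)$.

Fix a grid height $t$, a component and a size. Consider the pure clusters of this component and size in the cut at $t$ that have $x(t)\le L'+1/L$. By (P1) and (A.3), any two of them have $g\le L'+2/L$. By (P3) and Lemma 3, their number is at most

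$$1+L^{24}e^{(L'+2/L)^2/2}\le CnL^{-176}.$$

Summing over $K\le N/n$ components, $2Q$ sizes and $CQL^2$ heights gives $CNL^{-146}$.

*Type II.* A component contains at most $(2n\log N)^k$ binary trees with $k$ leaves. Also $e^{-L'^2/2}\le L^{200}/n$. Lemma 2 with all $\lambda_e=L'$ bounds the expected number on $\Omega$ by $N\sum_{k\ge2}L^{(C-C_2/2)k}$. Take $C_2$ large and apply Markov's inequality.

*Type III.* Let the children have sizes $k,l$ and lie in components $z,z'$. Write $\theta=\theta_{zz'}=\theta_{z,(j)}$. By (A.1) and (A.5), $\theta\le CL$, and the last merge has $g\ge b-\varepsilon$, where

$$b=L'\frac{k+l}{2\sqrt{kl}}+\frac{\theta\sqrt{kl}}2 .$$

Apply Lemma 2 with multiplier $b$ for this merge and $L'$ for the others. For given $z,z',k,l$, the expected number of such nodes on $\Omega$ is at most $n^2L^{C(k+l)}e^{-b^2/2}$.

Fix $\gamma$ with $1<\gamma<\liminf\Gamma$. The definition of $\Gamma$ gives

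$$2\log((j+1)n)\le\Big(L+\frac\theta{2\gamma}\Big)^2\le L^2+\frac{L\theta}\gamma+\frac{\theta^2}4 .$$

On the other hand, $b^2\ge L'^2+L'\theta(k+l)/2+\theta^2/4$. Since $k+l\ge2$ and $\theta\ge c_0$,

$$e^{-b^2/2}\le\frac{e^{-cL(k+l)}}{(j+1)n}.$$

The sum over $z,j,k,l$ is at most $Ne^{-cL}$. Markov's inequality completes the proof. □

A node of size less than $2Q$ is *clean* if neither it nor any subnode is defective. By induction, a clean node is pure, all its subnodes including itself are on time, and its excess is at most $C_2|P|(\log L)/L$. If $\liminf\Gamma>1$, Lemma 4 shows that

$$\text{the nodes of size less than }2Q\text{ that are not clean cover at most }NL^{-100}\text{ points.} \tag{A.6}$$

Call a set *large* if it has at least $Q$ points, and *small* otherwise. For large sets, the noise terms in (A.3) and (A.4) are uniformly $o(1)$. The sample is partitioned into *units* of two kinds.

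- A small node with a large sibling. Its *host* is the sibling, and it *enters* when the two are merged.
- A large node with two small children. It is its own host, and it enters when it is created.

A point lies in a large cluster exactly when its unit has entered. Let $e_A$ be the entry height of the unit $A$. A unit is *good* if it is clean and, in the first case, $R(A,\text{host})\le1/L$. Otherwise it is *bad*.

**Lemma 5.** *Suppose $\liminf\Gamma>1$. With probability tending to one, bad units cover $O(NL^{-5})$ points, and the following hold uniformly.*

(i) *Every good unit satisfies $|A|^{-1}\sum_{i\in A}|a_i-a_A|=o(1)$.*

(ii) *Every good unit $A\subset G_z$ with host $B$ satisfies $a_A+h_z(B)-o(1)\le e_A\le2a_A$.*

(iii) *Let $B$ be a large cluster at a stage of height $t$. The good units $A\subset G_z$ that have not entered and satisfy $a_A\le t-h_z(B)-1/L$ cover fewer than $Q$ points.*

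**Proof.** The bound on bad units follows from (A.6) and from Lemma 1(b), applied with $k=Q$ to the units with $R(A,\text{host})>1/L$.

(i) For a merge of $A_1,A_2$ inside $A$, with sizes $k,l$, put $\delta_e=|k-l|/(k+l)$. We have $a_{A_1}-a_{A_2}=x_{A_1}/k-x_{A_2}/l$ and $(k+l)/(2\sqrt{kl})\ge1+\delta_e^2/2$. So (A.5) gives

$$\frac{2kl}{k+l}|a_{A_1}-a_{A_2}|\le2L\delta_e+2(g_e-L')+\varepsilon,\qquad L'\delta_e^2\le2(g_e-L')+\varepsilon.$$

By telescoping, $\sum_i|a_i-a_A|$ is at most the sum over $e$ of the left side of the first inequality. The excess is $o(|A|)$, so it suffices to show that $L\sum_e\delta_e=o(|A|)$.

The second inequality gives $\sum_e\delta_e^2\le C|A|L^{-2}\log L$. If $\min(k,l)\le\sqrt L$, then $\delta_e\le3\sqrt L\,\delta_e^2$. There are at most $|A|/\sqrt L$ other merges, and for them we use the Cauchy–Schwarz inequality. Altogether $L\sum_e\delta_e\le C|A|L^{-1/4}\sqrt{\log L}$.

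(ii) The upper bound holds because $A$ is on time. The lower bound is (A.3) for units of the first kind and (A.4) for units of the second kind.

(iii) The union $V$ of these units is a union of clusters at that stage. If it were large, (A.3) and Lemma 1(a) would give $D(V,B)<t$, contrary to (P1). □

The remaining arguments are deterministic. They apply to any sequence of data sets for which $\Omega$ and the relevant conclusions above hold.

### A.4. Many components

The next lemma prevents a few distant points from distorting the averages.

**Lemma 6.** *Suppose $\liminf\Gamma>1$ and $1\le t\le L$. Consider disjoint nodes $B$ of height at most $t$, each having at least half of its points in a component $z(B)$. If $\sum_B|B\setminus G_{z(B)}|=o(N)$, then $\sum_B|B|\,\theta(B,z(B))=o(Nt)$.*

**Proof.** In each $B$, take the maximal subnodes $A$ with less than half of their points in $G_{z(B)}$. They cover $B\setminus G_{z(B)}$, and their total size over all $B$ is $o(N)$. The parent $P=A\cup A'$ has at least half of its points in $G_{z(B)}$. Hence $\theta(A,z(B))\le2\theta(A,P)$.

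If $|P|<2Q$, then $P$ is not clean, since it is not pure. By (A.6) and the bound $\theta(A,P)\le L^{10}$, these nodes contribute $o(N)$.

Otherwise put $f=|A|/|P|$, so that $\theta(A,P)=f\theta(A,A)+(1-f)\theta(A,A')$. Since $fL|A|^{-1/2}=o(1)$, (A.3) and (A.4) give

$$\theta(A,P)\le t-a_A-a_P+(1-f)R(A,A')+o(1).$$

If $A$ is large, the term containing $R$ is $o(1)$ by Lemma 1(a). If $A$ is small, it is a unit, and this term is at most $1/L$ unless $A$ is bad. Over bad units, it contributes $O(NL^{-4})$ in total. Finally, $-a_A-a_P\le2a_i^*$ for $i\in A$, and the sum of $a_i^*$ over $o(N)$ points is $o(N)$. □

**Proof of Theorem 1(a).** Consider the cut at $t$. By Lemma 5(ii), a good unit that has not entered has $a_A\ge t/2$. Such units cover $O(N/t^2)$ points. So all but $o(N)$ points lie in large clusters.

Let $z(B)$ be the most frequent label in a large cluster $B$. By (A.4),

$$\theta_{\min}\,|B\setminus G_{z(B)}|\le|B|\,\theta(B,B)\le|B|(t-2a_B+o(1)).$$

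Summation gives $\sum_B|B\setminus G_{z(B)}|=O(Nt/\theta_{\min})=o(N)$.

Discard the clusters in which $z(B)$ has less than half of the points. Then discard those with $a_B>t/8$ or $\theta(B,z(B))>t/8$. By Lemma 6, only $o(N)$ points are lost. Two remaining clusters with the same label would be at distance at most $t/4+t/2+o(1)<t$, contrary to (P1).

So the remaining clusters have distinct labels and classify all but $o(N)$ points correctly. Any of them that is not among the $K$ largest clusters is displaced by a discarded or small cluster of at least its size. This costs $o(N)$ further points. □

**Proof of Theorem 1(b).** Take data sets with $\mathrm{err}\to0$, and nodes $C_z$ attaining it. Fix $\delta\in(0,1)$, and put $t=-2L-\delta$ and $I=\{i:0\le a_i\le\delta\}$. We claim that all but $o(N)$ points of $I$ are singletons in the cut at $t$.

Fix $k_0\ge2$. Suppose $\{i\}$, with $i\in I$, is merged with $B$ at height at most $t$, and let $P=B\cup\{i\}$. There are three cases.

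1. $|B|\ge k_0$. By (A.3), $R(\{i\},B)\ge2L+a_B$. Lemma 1(b) shows that $R(\{i\},B)\ge L$ for at most $CNk_0^{-1/2}+o(N)$ points. For the others $a_B<-L$, so $a_i^*\ge L/3$, and there are $o(N)$ of them.
2. $|B|<k_0$ and $P$ is not pure. Then $P$ contains a misclassified point or a whole nonempty $C_z$. This accounts for at most $k_0(N\,\mathrm{err}+K)=o(N)$ points.
3. $|B|<k_0$ and $P$ is pure. If $P$ were clean, (A.5) with $y_{\{i\}}\ge\delta/2$ would give an excess of at least $\delta/4-\varepsilon$, which is too large. So $P$ contains a node of Type I or II. By Lemma 4, this accounts for $o(N)$ points.

Since $k_0$ is arbitrary, the claim follows.

Let $\mathcal S$ consist of the components $z$ with at least $\frac12(F(\delta)-F(0))n_z$ such singletons. It contains $N-o(N)$ points. Suppose $z\in\mathcal S$ has $j$ other members of $\mathcal S$ within separation $\vartheta$, where $\vartheta$ is one of the numbers $\theta_{zz'}$. Choose a singleton $i\in I\cap G_z$.

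Let $\mathcal F$ consist of the singletons $i'\in I$ with $\theta_{zz_{i'}}\le\vartheta$ in the cut at $t$ of the data without $i$. By (P3), $|\mathcal F|\ge c_\delta(j+1)n$. Lemma 3, (A.2) and (P1) give

$$-2L-\delta\le2\delta+\vartheta-\sqrt{8\log((j+1)n)}+o(1).$$

Since $\vartheta\ge c_0$, it follows that $1/\Gamma(\mathcal S)\le1+3\delta/c_0+o(1)$. Let $\delta\to0$ slowly. □

**Proof of Theorem 1(c).** Take $C_z$ as in the previous proof and fix $t\ge1$. Among the maximal subnodes of $C_z$ of height at most $t$, let $E_z$ be the union of those with at least half of their points in $G_z$.

By Lemma 6 and Markov's inequality, there is $\rho\to0$ such that, outside components of total size $o(N)$,

$$|C_z\triangle G_z|+\sum_{i\in C_z\setminus G_z}|a_i|+|E_z|\,\theta(E_z,z)\le\rho n_z.$$

We may also require that only $o(n_z)$ points of $G_z$ lie in bad units or have $a_i^*>\rho^{-1/2}$. Let $\mathcal S$ be the family of these components. For $z\in\mathcal S$, we have $|C_z\setminus E_z|\le2\rho n_z$. Moreover, every $V\subset E_z$ with $|V|\ge n_z/3$ satisfies

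$$|a_V|\le C_1,\qquad\theta(V,z)\le3\rho, \tag{A.7}$$

where $C_1$ does not depend on $t$.

We show that $C_z$ has height greater than $t$. Suppose not, so that $E_z=C_z$. By (C3) and Lemma 5(i), there is a good unit $A\subset C_z\cap G_z$ with $a_A\ge t+C_1+1$ that contains a point with $a_i^*\le\rho^{-1/2}$. Since $e_A\le t$, Lemma 5(ii) shows that $A$ is not its own host. Its host $B\subset C_z$ satisfies

$$|a_B|\le2|a_{A\cup B}|+|a_A|\le3\rho^{-1/2},\qquad h_z(B)\le e_A-t-C_1-1+o(1).$$

Hence $a_B<-C_1$ and $\theta(B,z)\le3\rho^{-1/2}$. By (A.7), $|B|<n_z/3$, so (A.7) applies to $V=C_z\setminus B$. Minkowski's inequality now gives

$$D(V,B)\le C_1+h_z(B)+o(1)<e_A.$$

This contradicts (P1) at the stage just before $A$ enters.

Consequently each $E_z$ with $z\in\mathcal S$ is a union of clusters of the cut at $t$. For distinct $z,z'\in\mathcal S$, (P1) and (A.7) give

$$t\le D(E_z,E_{z'})\le2C_1+3\theta_{zz'}+o(1).$$

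Let $t\to\infty$ slowly. □

**Proof of Corollary 1.** Sufficiency is Theorem 1(a). For necessity, join two components if their separation is at most $\theta_{z,(j)}$. This graph is regular, of degree at least $j$. After $o(K)$ vertices are deleted, some vertex keeps at least half of its neighbors.

Replacing $j$ by $\lceil j/2\rceil$ changes the denominator in $\Gamma$ by $O(1/L)$. So any $\mathcal S$ containing $N-o(N)$ points has $1/\Gamma(\mathcal S)\ge1/\Gamma-o(1)$ and $\theta_{\min}(\mathcal S)=\theta_{\min}$. Part (b) gives $\gamma\ge1$, hence $\gamma>1$, and part (c) then gives $\theta_{\min}\to\infty$. □

### A.5. A rare component

We first check (2). The function $u\mapsto\int_x^u(F(y)-F(x))\,dy$ is log-concave, which gives $0<\partial_uM(x,u)\le1$. For $x=-\infty$ the upper bound is strict, since $v(1-\partial_uM)$ is the variance of the truncated normal law. As $\psi(t)=\theta+M(-\infty,U(t))$, we get $0<\psi'<1/2$ and $\psi<\theta$.

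Therefore

$$u\mapsto u-\psi\big(u+M(u_{j-1},u)\big) \tag{A.8}$$

increases strictly to infinity. As $u\downarrow u_{j-1}$, it tends to $-\theta$ if $j=1$. If $j\ge2$, it tends to $\psi(T_{j-1})-\psi(2u_{j-1})<0$. So it has a unique zero $u_j$. Note also that $T_{j-1}<2u_{j-1}<T_j$ for $j\ge2$, and that

$$\psi(t)-t/2\ge u_{J+1}-T_{J+1}/2>0\qquad\text{for }t\le T_{J+1}. \tag{A.9}$$

In the setting of Theorem 2, (C4) holds and $\Gamma\to\infty$, so Lemma 5 applies. The sum of $1+|a_i|$ over bad units is $O(NL^{-4})=o(m)$.

When discussing component $z$, write $V\approx V'$ if both $|V\triangle V'|$ and $\sum_Va_i-\sum_{V'}a_i$ are $o(n_z)$. The first condition implies the second for subsets of $G_z$, and for all sets if $z=1$. By Lemma 5(i), the union of the good units $A\subset G_z$ with $x<a_A\le u$ is $\approx G_z(x,u]$.

Suppose a collection of large nodes, called *cores*, is given, each having a fraction $1-o(1)$ of its points in $G_z$, uniformly. At a stage of height $t$, a core $B'$ has $a_{B'}\le t/2+o(1)$ by (A.4). Any other large cluster $B$ has $D(B,B')=h_z(B)+a_{B'}+o(1)$. So by (P1), for fixed $\delta>0$,

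$$\text{if a large cluster }B\text{ has }h_z(B)\le t/2-\delta,\text{ no core other than }B\text{ is present.} \tag{A.10}$$

**Lemma 7.** *Fix $x\in[-\infty,\infty)$. Consider consecutive stages, the last of which has a height $t$ converging to a finite limit greater than $2x$. At each stage, let $V$ be the set of points of $G_z$ with $a_i>x$ that lie in large clusters. Suppose $|V|=o(n_z)$ at the first stage, and that the union of the cores present is $\approx V$ uniformly over the stages. Then exactly one core is present at the last stage, and it is $\approx G_z(x,U_x(t)]$.*

**Proof.** Put $u=U_x(t)$, so that $M(x,u)<t/2<u$. Fix $\delta>0$. Suppose a good unit $A\subset G_z$ with $a_A\ge u+\delta$ enters during these stages, with host $B$. By Lemma 5(ii),

$$h_z(B)\le e_A-a_A+o(1)\le e_A/2-\delta+o(1).$$

By Lemma 5(iii), all but $o(n_z)$ points of $G_z(x,u]$ are then in large clusters. So a core is present, and by (A.10) the only core is $B$. Hence $a_B\ge M(x,u)-o(1)$, and $e_A\ge a_A+a_B-o(1)\ge t+\delta-o(1)$. This is impossible.

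At the last stage, $V$ therefore lies in $G_z(x,u]$ up to $o(n_z)$ points. By Lemma 5(ii), it contains $G_z(x,t/2]$ up to $o(n_z)$ points. Removing points with $a_i>t/2$ from $G_z(x,u]$ only lowers the mean. So some core $B$ has $a_B\le M(x,u)+o(1)=t-u+o(1)$. It is the only core by (A.10), and Lemma 5(iii) shows that it contains all but $o(n_z)$ points of $G_z(x,u]$. □

**Proof of Theorem 2.** *Step 1: the dominant component.* Apply Lemma 7 with $z=1$ and $x=-\infty$, starting from singletons. As cores take the large nodes with a fraction at most $\sqrt{m/N}$ of their points in $G_2$. At any stage, the other large clusters cover at most $\sqrt{mN}=o(N)$ points, so the hypotheses hold.

Uniformly for $t$ in compact sets, every stage of height $t$ thus has a *main cluster* $C\approx G_1(-\infty,U(t)]$, with

$$h_1(C)=t-U(t)+o(1),\qquad h_2(C)=\psi(t)+o(1).$$

The main clusters overlap, so they are nested. By a diagonal argument, all this holds on $[-H,T_{J+1}]$ with errors $o(1/H)$, if $H\to\infty$ slowly enough. We work in this range. There $U(t)-t/2\ge c/H$, by the usual estimate of Mills' ratio.

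*Step 2: the other large clusters.* Call them *side clusters*. By (P1), a side cluster has $h_1(B)\ge U(t)-o(1/H)$. By Lemma 5(ii), a host of a good unit of $G_z$ has $h_z\le t/2+o(1/H)$. So no side cluster hosts a good unit of $G_1$. By (A.9), the main cluster hosts no good unit of $G_2$.

Now consider the cut at $-H$. Let a good unit $A\subset G_2$ have entered by then, with host $B$. Then $e_A-h_1(B)\ge a_A-\theta-o(1)$. Lemma 5(iii) for component 1, together with Step 1, forces $a_A\le U(-H)+\theta+o(1)$. So at most $e^{-cH^2}m$ points of $G_2$ lie in large clusters of this cut, if $H$ grows slowly enough.

Let $B$ be a side cluster of this cut, with a fraction $p$ of its points in $G_2$. The lower bound on $h_1(B)=a_B+\theta_{12}p$, together with (A.4), gives $\theta p^2\ge c/H$ and $|a_B|\le CH$. Hence $\sum_B|B|(1+|a_B|)=o(m)$ over these side clusters.

At every later stage, a side cluster is a union of some of these clusters, bad units, and good units of $G_2$. Any union of pieces of the first two sorts is $\approx\emptyset$ for $z=2$. From now on, let *cores* be the side clusters with a fraction at most $\rho$ of their points in $G_1$. Choose $\rho\to0$ so slowly that any disjoint family of side clusters that are not cores covers $o(m)$ points.

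Call a merge of the main cluster with a core a *capture*. Apart from $o(m)$ points, the main cluster gains points of $G_2$ only by captures. A core $B$ captured at height $t$ satisfies

$$a_B=t-\psi(t)+o(1). \tag{A.11}$$

By (A.9) and (A.10), it is the only core present. By Lemma 5(iii), all but $o(m)$ points of $G_2(-\infty,\psi(t)]$ are then in large clusters.

*Step 3: induction on $j$.* Put $x=u_{j-1}$. Assume there is a stage $\sigma_{j-1}$, with height tending to $T_{j-1}$, at which the following hold up to $o(m)$ points. The main cluster contains $G_2(-\infty,x]$, and no other point of $G_2$ lies in a large cluster. For $j=1$, the cut at $-H$ is such a stage.

Consider a capture after $\sigma_{j-1}$ at height $t$, and pass to a subsequence with $t\to t_\infty$. Let $V$ be the union of the cores captured after $\sigma_{j-1}$, up to and including this one. Since $t-\psi(t)$ is increasing, (A.11) gives $a_V\le t-\psi(t)+o(1)$. There are two cases.

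- Suppose $t_\infty=T_{j-1}$. Then $t-\psi(t)$ tends to a limit below $x$, or to $-\infty$ if $j=1$. But $V$ is $\approx$ a set of points of $G_2$ with $a_i>x$. So $|V|=o(m)$.
- Suppose $t_\infty>T_{j-1}$, and put $u=\psi(t_\infty)>x$. Then $V$ contains all but $o(m)$ points of $G_2(x,u]$, so $a_V\ge M(x,u)-o(1)$. Thus $u+M(x,u)\le t_\infty$, and (A.8) is nonnegative at $u$. This gives $u\ge u_j$, that is, $t_\infty\ge T_j$.

Fix $t_0\in(T_{j-1},T_j)$. We have shown that the captures after $\sigma_{j-1}$ of height at most $t_0$ take $o(m)$ points in total, and that the next capture has height at least $T_j-o(1)$.

Suppose that the next capture has not occurred by a fixed height $t\in(T_j,T_{J+1})$. Lemma 7 then applies with $z=2$, from $\sigma_{j-1}$ to the cut at $t$. It yields a core at distance $t-U_x(t)+\psi(t)+o(1)$ from the main cluster. Since $U_x(t)>u_j$, monotonicity of (A.8) gives $U_x(t)>\psi(t)$. This contradicts (P1).

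So the next capture has height $T_j+o(1)$. Let $S_j$ be the captured core. It is $\approx$ a set of points of $G_2$ with $a_i>x$ that contains $G_2(x,u_j]$. By (A.11) and (2), its mean is $M(x,u_j)+o(1)$. Any further positive fraction of $G_2$ would raise this mean, so $S_j\approx G_2(x,u_j]$.

The stage just after this capture serves as $\sigma_j$, which completes the induction. Captured cores are disjoint, and Step 1 gives the size of the cluster with which $S_j$ is merged. □

## References

[1] P. Borysov, J. Hannig, J.S. Marron, Asymptotics of hierarchical clustering for growing dimension, J. Multivariate Anal. 124 (2014) 465–479.

[2] S. Chatterjee, A simple invariance theorem, 2005. arXiv:math/0508213.

[3] K. Egashira, K. Yata, M. Aoshima, Asymptotic properties of hierarchical clustering in high-dimensional settings, J. Multivariate Anal. 199 (2024) 105251.

[4] B. Even, C. Giraud, N. Verzelen, Computation-information gap in high-dimensional clustering, 2024. arXiv:2402.18378.

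[5] D. Ghoshdastidar, M. Perrot, U. von Luxburg, Foundations of comparison-based hierarchical clustering, in: Advances in Neural Information Processing Systems, 2019. arXiv:1811.00928.

[6] A. Gray, A. Modell, P. Rubin-Delanchy, N. Whiteley, Hierarchical clustering with dot products recovers hidden tree structure, in: Advances in Neural Information Processing Systems, 2023. arXiv:2305.15022.

[7] G.R. Grimmett, C.J.H. McDiarmid, On colouring random graphs, Math. Proc. Cambridge Philos. Soc. 77 (1975) 313–324.

[8] A. Großwendt, H. Röglin, M. Schmidt, Analysis of Ward's method, in: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2019. arXiv:1907.05094.

[9] P. Hall, J.S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, J. R. Stat. Soc. Ser. B 67 (2005) 427–444.

[10] E.S. Laber, M. Batista, On the cohesion and separability of average-link for hierarchical agglomerative clustering, 2024. arXiv:2411.05097.

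[11] M. Radovanović, A. Nanopoulos, M. Ivanović, Hubs in space: popular nearest neighbors in high-dimensional data, J. Mach. Learn. Res. 11 (2010) 2487–2531.

[12] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. 18 (82) (2013) 1–9.

[13] S. Sarkar, A.K. Ghosh, On perfect clustering of high dimension, low sample size data, IEEE Trans. Pattern Anal. Mach. Intell. 42 (2020) 2257–2272.

[14] R.R. Sokal, C.D. Michener, A statistical method for evaluating systematic relationships, Univ. Kansas Sci. Bull. 38 (1958) 1409–1438.

[15] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. Inst. Hautes Études Sci. 81 (1995) 73–205.
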